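# Everyone Learns, Given Something Else to Learn: Side Uncertainty and the Fragility of Smooth Learning Traps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian decision maker who experiments optimally can fall into a learning trap, in which her actions settle down so quickly that she never finds out whether a nearby action is better. We show that such traps disappear when she is also learning a second, independent payoff parameter, such as a unit cost, however small its range. The model allows actions of any finite dimension, finitely many outcomes, any prior on a compact (possibly infinite dimensional) family of smooth outcome laws, and any discount factor below one. Suppose that the revisions of the second estimate have size at least $\sigma_t$, where $\sigma_t$ is nonincreasing and $\sum_t\sigma_t=\infty$. Then, almost surely, a regular interior limit of optimal actions is a critical point of the true payoff, and in concave problems it is the full information optimum. The usual statistical rate $\sigma_t=1/t$ suffices, and no summable rate does.

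**Keywords:** Bayesian learning, learning traps, adequate learning, optimal experimentation, local time.

**Journal of Economic Literature Classification Numbers:** C61, D83.

## 1 Introduction

This paper asks when a rational agent who discounts the future ends up taking the right action. In each period she chooses an action and sees a random outcome, whose distribution depends on the action and on an unknown parameter $\theta$. Learning is *adequate* if her actions converge to the one she would choose if she knew $\theta$.

With a continuum of actions one might expect adequate learning, since small experiments cost very little. Loertscher and McLennan (2020) identify a mechanism that defeats this expectation in any dimension. Near a belief at which the chosen action is uninformative, revisions are proportional to the distance from that belief. The distance is then multiplied by random factors, and it can tend to zero. They call this a stochastic ratchet, and they show that the resulting trap survives small positive discount factors. By their continuity theorem it also survives small changes in the reward function.

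We show that it does not survive a small *uncertainty* about the reward function that is resolved at the ordinary statistical rate. There are two main results. The first is a general theorem of adequate learning, and the second shows that its rate condition is sharp.

### 1.1 The Learning Theorem

Think of a seller who does not know her demand curve. If she knows her cost, she may converge to the wrong price (McLennan (1984)). Now suppose that she also has to estimate her mean cost from the units she sells. These observations say nothing about demand, and their influence on her price dies out. Nevertheless her price converges to the true monopoly price with probability one.

Theorem 1 gives the general statement. The reward depends on the current estimate $m_t$ of a *side parameter*, and the revisions of $m_t$ are bounded below by a nonincreasing sequence that is not summable. Then, almost surely, if the limiting belief has a unique, interior, and nondegenerate best action that responds to $m$, the gradient of the *true* payoff vanishes at that action. The prior and the discount factor are arbitrary, and neither the value function nor the optimal policy is assumed to be smooth.

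Theorem 2 shows, for every discount factor, that no summable rate will do. It also gives a problem in which the agent almost surely learns $\theta$ if she has to estimate the side parameter, but very probably fails to learn $\theta$ if she is told the side parameter at the outset.

### 1.2 Why the Ratchet Fails

It is tempting to say that the fluctuations of $m_t$ supply the missing variation in actions. This explanation is insufficient, because the ratchet moves the belief about $\theta$ so as to offset them. Moreover, the theorem applies to revisions of size $1/(t\ln t)$. For these $\sum_t\mathbb E|m_t-m_\infty|^2<\infty$, so the fluctuations would yield only a finite amount of information even if they were passed on to the action in full.

The real reason is that the ratchet works too well. Let $X_t$ be the signed distance from the trap, which is approximately a martingale. The ratchet holds $X_t$ within a distance of order $\sigma_t$ of zero for much of the time. At such times the next revision of $m_t$ can push it across zero, which raises $\mathbb E|X_t|$ by an amount of order $\sigma_t$. A bounded martingale can absorb only a finite total of such increases. Thus $X_t$ must eventually make a large excursion.

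Most of the work lies in finding $X_t$. In general the location of the trap is random, beliefs are infinite dimensional, and the agent experiments deliberately. We show that, up to errors with a finite expected sum, optimal behavior near any potential trap obeys a finite dimensional linear system, and we construct $X_t$ from that system.

### 1.3 Related Literature

Incomplete learning by an optimizing agent goes back to Rothschild (1974). McLennan (1984) obtained it with a continuum of actions, and Harrison et al. (2012) study the myopic version of his problem. Easley and Kiefer (1988) and Kiefer and Nyarko (1989) characterize the possible limit beliefs. Aghion et al. (1991), whose term "adequate learning" we use, prove that it obtains for smooth quasiconcave payoffs observed without noise. Theorem 1 can be read as a counterpart of their result for noisy observations.

Our framework extends the learning model of Loertscher and McLennan (2020), with the observed rewards of their examples. The strongest negative results known to us are those of Kaji et al. (2026a,b). In a Gaussian regression with a scalar action they show that learning fails almost surely at regular parameters, for smooth decision rules and for optimal policies at every discount factor. They remark that outside data or natural variation might change this conclusion. For models with finitely many outcomes we determine how much variation is needed.

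It is known that exogenous variation that *persists* can substitute for experimentation (Kannan et al. (2018), Bastani et al. (2021)), and that public payoff shocks can eliminate confounded beliefs in social learning (Wang (2021)). Here the variation vanishes, and the limiting problem retains its traps. Berkolaiko and Rodkina (2006) study scalar recursions with multiplicative noise and a decaying additive term, relating convergence to the rate of decay. Such recursions are the simplest analogue of the dynamics above. Section 3 uses a discrete version of the idea behind Tanaka's formula (Revuz and Yor (1999, Ch. VI)), and Lemma 4.3 adapts a standard way of bounding information by metric entropy (Yang and Barron (1999)).

### 1.4 Organization of the Remainder

Section 2 describes the model and states Theorem 1. Section 3 proves the martingale inequality on which the argument rests. Section 4 proves Theorem 1, except for the construction of $X_t$, which is carried out in Appendix A. Section 5 gives examples and proves Theorem 2, and Section 6 concludes.

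## 2 The Learning Model

### 2.1 Notation and Conventions

Given a filtration $(\mathcal F_t)$, we write $\mathbb E_t$ for expectation conditional on $\mathcal F_t$, and $\Delta V_t=V_{t+1}-V_t$. Norms are Euclidean unless otherwise indicated. A process $V$ is *summable* if $\mathbb E\sum_t|V_t|<\infty$, and *square summable* if $|V|^2$ is summable. The increments of a bounded martingale are square summable, and a product of two square summable processes is summable. If $0\le\lambda<1$, $V$ is summable, and $W$ is square summable, then

$$\sum_{j\ge0}\lambda^j\,\mathbb E_t|V_{t+j}|\quad\text{and}\quad\sum_{j\ge0}\lambda^j\,\mathbb E_t\Big(\sum_{i=0}^j|W_{t+i}|\Big)^2\quad\text{are summable.}\tag{2.1}$$

Throughout, $C$ is a constant and $e_t$ is a nonnegative summable process. Both may change from line to line.

### 2.2 Experimentation with Side Uncertainty

The *parameter* $\theta$ lies in a compact metric space $\Theta$. Let $\Omega$ be the space of probability measures on $\Theta$, with the weak\* topology. The set of *actions* $A\subset\mathbb R^n$ is compact and convex with nonempty interior, the set of *outcomes* $Y$ is finite, and $M\subset\mathbb R^k$ is compact and convex.

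A function $g(\theta,a,m)$ is *smooth* if it is $C^\infty$ in $(a,m)$ on a neighborhood of $A\times M$ that does not depend on $\theta$, and it and all these derivatives are jointly continuous in $(\theta,a,m)$. Outcome $y$ has probability $q_\theta(y|a)>0$ and yields the reward $r(a,y,m)$. Both functions are smooth, and $r$ is affine in $m$. Let

$$u(\theta,a,m)=\sum_y q_\theta(y|a)\,r(a,y,m).$$

We write $q(y|\omega,a)$ and $u(\omega,a,m)$ for the integrals with respect to $\omega\in\Omega$, and $\nabla$ for the gradient in $a$.

Nature draws $\theta$ from a prior $\omega_0$. In period $t=0,1,\dots$ the agent chooses $a_t$, observes $y_t$ drawn from $q_\theta(\cdot|a_t)$, and then observes a *side signal* $s_t$ from a finite set. The distribution of $s_t$ may depend on the earlier signals and on $y_0,\dots,y_t$, but not otherwise on $\theta$ or the actions. Let $\mathcal F_t$ be generated by the outcomes and signals before period $t$. The posterior for $\theta$ obeys

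$$\omega_{t+1}(d\theta)=\frac{q_\theta(y_t|a_t)}{q(y_t|\omega_t,a_t)}\,\omega_t(d\theta).$$

Let $\mathbb E_t^y$ denote expectation given $\mathcal F_t$ and $y_t=y$. Since outcome probabilities are bounded away from zero, $\mathbb E^y_t|V|\le C\,\mathbb E_t|V|$.

The *side estimate* $m_t\in M$ is a given function of the outcomes and signals before $t$, and it satisfies

$$\mathbb E_t^y\,m_{t+1}=m_t\qquad\text{for all }y.$$

In the leading case the true reward is $r(a,y,\gamma)$ for some $\gamma\in M$ independent of $\theta$, the law of $s_t$ is determined by $\gamma$ and $y_t$, and $m_t=\mathbb E_t\gamma$.

A *strategy* specifies $a_t$ as a function of past outcomes and signals. Fix $\delta\in[0,1)$. A strategy is *optimal* if it maximizes $\mathbb E_t\sum_{j\ge0}\delta^j u(\theta,a_{t+j},m_{t+j})$ after every history of positive probability. Optimal strategies exist by compactness. By martingale convergence, the *state* $(\omega_t,m_t)$ converges almost surely to a limit $(\omega_\infty,m_\infty)$, and $\omega_\infty$ is the law of $\theta$ given $\mathcal F_\infty$.

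### 2.3 Adequate Learning

**Definition 2.1.** Side learning is *sustained* if there is a nonincreasing sequence of positive numbers $\sigma_t$ with $\sum_t\sigma_t=\infty$ such that, almost surely,

$$\liminf_{t\to\infty}\ \sigma_t^{-1}\min_{|v|=1}\mathbb E_t|v\cdot\Delta m_t|>0.$$

**Definition 2.2.** A state $(\omega,m)$ is *regular* if $u(\omega,\cdot,m)$ has a unique maximizer $\alpha(\omega,m)$, which is interior to $A$, and at this maximizer $H=-\nabla^2u$ is positive definite and $\Gamma=\partial_m\nabla u$ has rank $n$.

Apart from the rank condition, which says that the side parameter can move the myopic action in every direction, these are the "standard conditions" of Loertscher and McLennan, imposed at a single state.

**Theorem 1.** *Fix any prior, any $\delta\in[0,1)$, and any optimal strategy, and suppose that side learning is sustained. Then, almost surely on the event that $(\omega_\infty,m_\infty)$ is regular, $a_t$ converges to $a_\infty=\alpha(\omega_\infty,m_\infty)$ and*

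$$\nabla u(\theta,a_\infty,m_\infty)=0.$$

*In particular, if every state is regular and every $u(\theta,\cdot,m)$ is concave, then $a_t$ converges almost surely to the maximizer of $u(\theta,\cdot,m_\infty)$.*

## 3 A Martingale Inequality

The next result makes the reasoning of Section 1.2 precise. Its hypothesis says that a process is expected to move, fairly soon, by an amount comparable both to its distance from zero and to $\sigma_t$.

**Proposition 3.1.** *Let $X$ be a bounded adapted $\mathbb R^n$-valued process such that $\mathbb E_t\Delta X_t$ is summable. Let $\tau$ be a stopping time, and let $\sigma_t$ be positive and nonincreasing. Suppose that for some $\lambda\in(0,1)$,*

$$\sigma_t+|X_t|\le C\sum_{j\ge0}\lambda^j\,\mathbb E_t|\Delta X_{t+j}|+e_t\qquad\text{on }\{t<\tau\}.\tag{3.1}$$

*Then $\mathbb E\sum_{t<\tau}\sigma_t<\infty$.*

*Proof.* Let $\phi(s)=s-\ln(1+s)$ and $F_t(x)=\sigma_t\phi(|x|/\sigma_t)$. The function $\phi$ is convex and increasing on $[0,\infty)$, with $\phi(0)=0$ and $\phi'\le1$. Hence $0\le F_t(x)\le F_{t+1}(x)\le|x|$ and $|DF_t|\le1$.

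The Hessian of $F_t$ has eigenvalue $\sigma_t/(\sigma_t+|x|)^2$ in the radial direction, and the larger eigenvalue $1/(\sigma_t+|x|)$ in the others. By Taylor's formula,

$$F_t(x+h)-F_t(x)-DF_t(x)h\ge\int_0^{|h|}\frac{\sigma_t(|h|-s)}{(\sigma_t+|x|+s)^2}\,ds=\sigma_t\,\phi\Big(\frac{|h|}{\sigma_t+|x|}\Big).$$

Taking $x=X_t$ and $h=X_{t+j}-X_t$ gives

$$\mathbb E\,\sigma_t\phi\Big(\frac{|X_{t+j}-X_t|}{\sigma_t+|X_t|}\Big)\le\mathbb E\big[F_{t+j}(X_{t+j})-F_t(X_t)\big]+\sum_{i<j}\mathbb E\,|\mathbb E_{t+i}\Delta X_{t+i}|.$$

The partial sums over $t$ of the right hand side are at most $Cj$, because the first term telescopes. Let $\nu_t=(1-\lambda)\sum_{j\ge1}\lambda^{j-1}\mathbb E_t|X_{t+j}-X_t|$. Averaging over $j$ and applying Jensen's inequality shows that

$$\sigma_t\,\phi\Big(\frac{\nu_t}{\sigma_t+|X_t|}\Big)\quad\text{is summable.}\tag{3.2}$$

By (3.1) and the triangle inequality, $\sigma_t+|X_t|\le C_1\nu_t+e_t$ on $\{t<\tau\}$ for some $C_1>0$. On this event, therefore, either $\sigma_t\le2e_t$ or the process in (3.2) is at least $\sigma_t\phi(1/(2C_1))$. The claim follows. □

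## 4 Escape from Confounding States

From now until Section 5, and in Appendix A, the hypotheses of Theorem 1 are in force. We begin with three summability results.

**Lemma 4.1.** *The loss $\max_a u(\omega_t,a,m_t)-u(\omega_t,a_t,m_t)$ is summable.*

*Proof.* Let $u_t=u(\omega_t,a_t,m_t)$ and $V_t=(1-\delta)\mathbb E_t\sum_j\delta^ju_{t+j}$. The side estimate is a martingale conditional on $\theta$, and $u$ is affine in $m$, so playing $a$ forever has normalized value $u(\omega_t,a,m_t)$. Thus $V_t\ge\max_au(\omega_t,a,m_t)$. Finally, $(1-\delta)(V_t-u_t)=\delta\,\mathbb E_t\Delta V_t$, whose expectations telescope. □

**Lemma 4.2.** *If $g$ is smooth, then $\sup_{(a,m)\in A\times M}\big|\int g(\theta,a,m)\,(\omega_{t+1}-\omega_t)(d\theta)\big|$ is square summable.*

*Proof.* After multiplying by a cutoff function, we may assume that $g$ vanishes for $z=(a,m)$ outside a fixed compact set. For a $C^\infty$ function $h$ supported there, the fundamental theorem of calculus and the Cauchy–Schwarz inequality give $\sup|h|^2\le C\int|\partial_1\cdots\partial_{n+k}h|^2\,dz$. Apply this to $h=\int g\,d(\omega_{t+1}-\omega_t)$. For each $z$ the process $\int\partial_1\cdots\partial_{n+k}g\,d\omega_t$ is a martingale, bounded uniformly in $z$, so the expected sum of its squared increments is bounded uniformly in $z$. □

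Let $D_t=\sum_y|q_\theta(y|a_t)-q(y|\omega_t,a_t)|$ be the agent's forecast error. When $\Theta$ is infinite $D_t^2$ need not be summable, but one more power is enough.

**Lemma 4.3.** *$D_t^3$ is summable.*

*Proof.* By the Kolmogorov–Tikhomirov theorem (van der Vaart and Wellner (1996, Theorem 2.7.1)), a bounded subset of $C^{n+1}(A)$ can be covered by $\exp(C\varepsilon^{-n/(n+1)})$ sup norm balls of radius $\varepsilon$. So for $0<\varepsilon\le2$ there is a Borel partition of $\Theta$ into $N_\varepsilon$ cells, with $\ln N_\varepsilon\le C\varepsilon^{-n/(n+1)}$, such that $\sum_y|q_\theta(y|a)-q_{\theta'}(y|a)|\le\varepsilon$ for all $a$ whenever $\theta$ and $\theta'$ share a cell.

Let $J$ be the cell containing $\theta$. The laws of $y_t$ given $(\mathcal F_t,J)$ and given $\mathcal F_t$ are at $\ell^1$ distance at least $D_t-\varepsilon$. Pinsker's inequality and the chain rule for mutual information give

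$$\tfrac12\sum_t\mathbb E(D_t-\varepsilon)_+^2\le\sum_tI(J;y_t\,|\,\mathcal F_t)\le\ln N_\varepsilon.$$

Now integrate over $\varepsilon$, using $D_t^3=3\int_0^2(D_t-\varepsilon)_+^2\,d\varepsilon$. □

A regular state $(\omega,m)$, with myopic action $\alpha$, is *confounding* if $q_\theta(\cdot|\alpha)$ is $\omega$-almost surely constant while $\nabla u(\theta,\alpha,m)$ is not $\omega$-almost surely zero. These are the potential traps.

Given a Borel set $U$ of states and an integer $t_0\ge1$, let $\tau=\tau(U,t_0)$ be the first $t\ge t_0$ at which one of the following fails:

$$(\omega_t,m_t)\in U,\qquad a_t\in\operatorname{int}A,\qquad\min_{|v|=1}\mathbb E_t|v\cdot\Delta m_t|\ge\sigma_t/t_0.\tag{4.1}$$

**Proposition 4.1.** *Every confounding state has a compact neighborhood $U$ with the following property. For each $t_0\ge1$ there is a process $(X_t)_{t\ge t_0}$ that satisfies the hypotheses of Proposition 3.1 with $\tau=\tau(U,t_0)$.*

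The proof is in Appendix A. We first show how the theorem follows.

*Proof of Theorem 1.* Suppose that the limit state is regular. By Lemma 4.1 and the uniqueness of the maximizer, $a_t\to a_\infty$ almost surely. By Lemma 4.3, $\mathbb E_tD_t^3\to0$ almost surely, so $q_\theta(\cdot|a_\infty)$ is $\omega_\infty$-almost surely constant.

The state space is separable and metrizable, so the confounding states are covered by the interiors of countably many of the neighborhoods given by Proposition 4.1. If the limit state is confounding, then almost surely $\tau(U,t_0)=\infty$ for one of these $U$ and some $t_0$. But $\sum_t\sigma_t=\infty$, so Proposition 3.1 implies that each $\tau(U,t_0)$ is almost surely finite.

The limit state is therefore almost surely not confounding. When it is regular, this means that $\int|\nabla u(\theta,a_\infty,m_\infty)|\,\omega_\infty(d\theta)=0$. Since $\omega_\infty$ is the law of $\theta$ given $\mathcal F_\infty$, the theorem follows. □

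## 5 A Class of Examples

### 5.1 Two Applications

**Pricing.** A seller posts a price $a$ in a compact interval and sells ($y=1$) with probability $q_\theta(1|a)$, whose derivative in $a$ is negative. A unit costs $c_H$ with probability $\gamma$ and $c_L<c_H$ otherwise. She observes the cost of each unit she sells, and $\gamma$ is uniform on $[0,1]$ and independent of $\theta$. Suppose that for all $\theta$ and all $c\in[c_L,c_H]$ the profit $(a-c)q_\theta(1|a)$ has a negative second derivative and an interior maximizer. Then every state is regular.

After $N\le t$ sales we have $\mathbb E^1_t|\Delta m_t|=2m_t(1-m_t)/(N+3)$, and $m_t\to\gamma\in(0,1)$. Side learning is thus sustained, with $\sigma_t=1/(t+3)$. Consequently, *for every prior on $\Theta$ and every discount factor, the price converges almost surely to the true monopoly price*, no matter how small $c_H-c_L$ is.

**Multidimensional traps.** In the examples of Loertscher and McLennan (2020, Section 6), $\Theta$ is finite, and the payoffs have negative definite Hessians and distinct interior maximizers. Add $\varepsilon\gamma\cdot a$ to the reward, in affine coordinates for the action simplex. Here $\gamma$ is uniform on $[0,1]^n$, and its coordinates are the biases of coins that are tossed independently in each period.

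For small $\varepsilon>0$ every state is regular and the maximizers remain distinct. Side learning is sustained, since $\mathbb E_t|v\cdot\Delta m_t|\ge\max_i|v_i|\,\mathbb E_t|\Delta m_{t,i}|$. By Theorem 1, $(a_\infty,m_\infty)$ determines $\theta$, so learning is complete with probability one.

### 5.2 Sharpness

Fix $\delta\in[0,1)$ and let $\kappa=(1-\delta)/20$. Let $\Theta=\{-1,1\}$ with the uniform prior, $A=[-1,1]$, $Y=\{0,1\}$, $M=[-\kappa,\kappa]$, and

$$q_\theta(1|a)=\tfrac12+\kappa\theta a,\qquad r(a,y,m)=y-\tfrac12a^2+ma.$$

Let $\mu_t=\mathbb E_t\theta$. Every state is regular, the myopic action is $\alpha_t=\kappa\mu_t+m_t$, and adequate learning requires $|\mu_\infty|=1$.

**Theorem 2.** *In this problem, suppose that $|\Delta m_t|\le\varepsilon_t$ for a nonincreasing sequence $\varepsilon_t$. Then for every optimal strategy and every $T\le\infty$,*

$$\mathbb E|\mu_T|\le\frac3\kappa\Big(|m_0|+\sum_{t<T}\varepsilon_t\Big).$$

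*Proof.* Let $W(\theta,y)$ be the expectation of $\sum_{j\ge1}\delta^j\big(u(\theta,a_{t+j},m_{t+j})-\frac12\big)$ given $\mathcal F_t$, $\theta$, and $y_t=y$. With the continuation strategy held fixed, $a_t$ maximizes $(\alpha_t+g_t)a-\frac12a^2$, where $g_t=\kappa\int\theta\,(W(\theta,1)-W(\theta,0))\,d\omega_t$. Since $|u-\frac12|\le|a|$ and $q\ge\frac14$,

$$|a_t|\le|\alpha_t|+4\kappa\sum_{j\ge1}\delta^j\,\mathbb E_t|a_{t+j}|.\tag{5.1}$$

Bayes' rule gives $|\Delta\mu_t|\le4\kappa|a_t|$, so $|\Delta\alpha_t|\le4\kappa^2|a_t|+\varepsilon_t$.

Let $\lambda=(1+\delta)/2$, so that $1-\lambda=\lambda-\delta=10\kappa$, and let $Z_t=\sum_{j\ge0}\lambda^j\mathbb E_t|a_{t+j}|$. Summing (5.1) over future dates with weights $\lambda^j$ gives

$$10\kappa Z_t\le|\alpha_t|+4\kappa^2Z_t+\frac{\varepsilon_t}{10\kappa}+4\kappa Z_t.$$

Hence $5\kappa Z_t\le|\alpha_t|+\varepsilon_t/(10\kappa)$, and $\kappa|\Delta\mu_t|\le4\kappa^2Z_t\le|\alpha_t|+\varepsilon_t$.

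If $\xi$ has mean zero and $|\xi|\le R$, where $R\ge|x|$, then $\mathbb E|x+\xi|\le R$ by convexity. Therefore $\mathbb E_t|\alpha_{t+1}|\le|\alpha_t|+2\varepsilon_t$. The claim follows from $\alpha_0=m_0$ and $\kappa|\mu_T|\le|\alpha_T|+|m_T|$, with bounded convergence when $T=\infty$. □

Let $\sigma_t$ be nonincreasing and summable, and take $m_0=0$ and $\Delta m_t=\pm\varepsilon\sigma_t$ with fair independent signs. For small $\varepsilon$, learning is inadequate with probability close to one. Thus the divergence of $\sum_t\sigma_t$ is exactly the condition needed in Definition 2.1.

Alternatively, let the side parameter be $\varepsilon\le\kappa$ times the uniformly distributed bias of a coin. If it is disclosed at the outset, the probability of adequate learning is at most $3\varepsilon/\kappa$. If it is estimated from one toss per period, that probability is one. In the latter case $\mathbb E|\mu_T|\le(3\varepsilon/\kappa)(1+\ln(T+1))$, so substantial learning takes a time that is at least exponential in $1/\varepsilon$.

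## 6 Concluding Remarks

A smooth interior learning trap requires the rest of the agent's problem to settle down faster than ordinary statistical estimates do. When she has an independent parameter to estimate that moves her preferred action, such a trap can delay learning for a very long time, but it cannot prevent it.

Our analysis has several limits. It says nothing about limits on the boundary of $A$, where the action need not respond to $m_t$. It also uses the finiteness of $Y$ and the compactness of $\Theta$, so it does not cover the Gaussian model of Kaji et al. (2026a,b).

Finally, the side parameter is independent of $\theta$. Loertscher and McLennan suggest, by counting equations for finite $\Theta$, that traps are generic only when observations are binary. Our seller has three possible observations in each period, and she learns even when confounding states exist. Whether this is generic among all smooth models with a continuum of parameters and three or more outcomes remains open.

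## A Proof of Proposition 4.1

Fix a confounding state $(\omega^\circ,m^\circ)$. By continuity and compactness it has a compact neighborhood $U$ of regular states on which $\alpha$ is continuous and, for some $c>0$,

$$u(\omega,\alpha(\omega,m),m)-u(\omega,a,m)\ge c\,|a-\alpha(\omega,m)|^2\qquad\text{for all }a\in A.\tag{A.1}$$

We will shrink $U$ finitely many times, in ways that do not depend on $t_0$. All dates below are at least $t_0$, and the subscript $t$ is often omitted.

### A1 Statistics of the State

For smooth $g$ let $\langle g\rangle=\int g(\theta,\alpha(\omega,m),m)\,\omega(d\theta)$, regarded as a function on $U$. A *statistic* is a function $Z=\Phi(\langle g\rangle)$, where $g$ is smooth and vector valued and $\Phi$ is $C^\infty$ near the range of $\langle g\rangle$. Examples are $\alpha$, $H$, and $\Gamma$. Its derivative in $m$ is given by the chain rule,

$$\partial_mZ=D\Phi(\langle g\rangle)\big(\langle\partial_ag\rangle H^{-1}\Gamma+\langle\partial_mg\rangle\big),$$

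and is continuous on $U$.

For $t<\tau$ let $Z_t=Z(\omega_t,m_t)$, and let $d_t=a_t-\alpha_t$ be the deviation from the myopic action. For $t\ge\tau$ set $Z_t=0$ and $d_t=0$. By (A.1) and Lemma 4.1, $d$ is square summable.

We write $V\approx W$ if $(V_t-W_t)\mathbf 1\{t<\tau\}$ is summable. This relation is preserved by $\mathbb E_t$ and $\mathbb E^y_t$. All our processes are bounded and $\mathbf 1\{\tau=t+1\}$ is summable, so in studying one-step increments we may assume that $t+1<\tau$.

Let $b=\nabla u$, so that $\langle b\rangle=0$ on $U$. Write $q^y$ for $q_\theta(y|\cdot)$, and set

$$p^y=\langle q^y\rangle,\qquad f^y=q^y-p^y,\qquad\hat f^y=q_\theta(y|a_t)-q(y|\omega_t,a_t).$$

The effect of Bayesian updating on $\langle g\rangle$ is

$$I_t(g)=\int g(\theta,\alpha_t,m_t)\,(\omega_{t+1}-\omega_t)(d\theta)=\frac{\langle g\hat f^{y_t}\rangle}{q(y_t|\omega_t,a_t)}.$$

This has conditional mean zero, and it is square summable by Lemma 4.2. Also $\mathbb E_t|I_t(g)|^2\ge\sum_y|\langle g\hat f^y\rangle|^2$, and $f^y$ evaluated at $\alpha_t$ equals $\hat f^y+O(|d|)$. Therefore

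$$\langle gf^y\rangle\ \text{is square summable for every smooth }g.\tag{A.2}$$

**Lemma A1.** *For every smooth $g$,*

$$\Delta\langle g\rangle\approx I(g)+\langle\partial_ag\rangle\Delta\alpha+\langle\partial_mg\rangle\Delta m,\qquad\Delta\alpha\approx H^{-1}\big(I(b)+\Gamma\Delta m\big).\tag{A.3}$$

*For every statistic $Z$, $\Delta Z$ is square summable and $\Delta Z\approx\xi+(\partial_mZ)\Delta m$, where $\xi_t$ is determined by $\mathcal F_t$ and $y_t$, and $\mathbb E_t\xi_t=0$. In particular $\mathbb E_t\Delta Z_t$ is summable.*

*Proof.* Apply (A.1) at date $t$ with $a=\alpha_{t+1}$ and at date $t+1$ with $a=\alpha_t$, and add. The mean value theorem then gives

$$2c\,|\Delta\alpha_t|\le\sup_a|\nabla u(\omega_{t+1},a,m_{t+1})-\nabla u(\omega_t,a,m_t)|.$$

Since $m$ is a bounded martingale, Lemma 4.2 shows that $\Delta\alpha$ is square summable. A Taylor expansion under $\omega_{t+1}$ gives

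$$\Delta\langle g\rangle=I(g)+\big(\langle\partial_ag\rangle+I(\partial_ag)\big)\Delta\alpha+\big(\langle\partial_mg\rangle+I(\partial_mg)\big)\Delta m+O(|\Delta\alpha|^2+|\Delta m|^2).$$

Discarding products of square summable processes yields the first relation in (A.3), and the case $g=b$ yields the second. The claims about $Z$ follow from a Taylor expansion of $\Phi$. □

For a bounded process $V$ define its *discounted response* to the outcome $y$ by

$$\mathcal D^yV_t=\sum_{j\ge1}\delta^j\,\mathbb E^y_t[V_{t+j}-V_t],$$

and let $\beta=\delta/(1-\delta)$. If $Z$ is a statistic and $V$ is square summable, Lemma A1 and (2.1) give

$$\mathcal D^yZ\approx\beta\,\mathbb E^y\Delta Z,\qquad\Delta(ZV)\approx Z\Delta V,\qquad\mathcal D^y(ZV)\approx Z\,\mathcal D^yV.\tag{A.4}$$

### A2 The Linear System

For $y,z\in Y$ define the statistics

$$x^y=\langle bf^y\rangle\in\mathbb R^n,\qquad w^{zy}=\langle bf^zf^y\rangle\in\mathbb R^n,\qquad B^y=\langle b\,(\nabla q^y)^\top\rangle\in\mathbb R^{n\times n}.$$

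By (A.2), $x$ and $w$ are square summable. Note that $\sum_yB^y=0$.

**Lemma A2.** *The following relations hold:*

*(a) $\mathbb E^y\Delta\alpha\approx H^{-1}(x^y+B^yd)/p^y$;*

*(b) $\Delta x^z\approx B^z\Delta\alpha+w^{zy_t}/p^{y_t}$;*

*(c) $\Delta w\approx0$;*

*(d) $Hd\approx\sum_y(B^y)^\top\mathcal D^y(\alpha+d)$.*

*At $(\omega^\circ,m^\circ)$ we have $x=0$, $w=0$, $\partial_mx^z=B^zH^{-1}\Gamma$, and $\partial_mw=0$.*

*Proof.* (a) We have $\langle b\hat f^y\rangle=x^y+B^yd+O(|d|^2)$ and $q(y|\omega_t,a_t)=p^y+O(|d|)$. Substitute these into (A.3) and use $\mathbb E^y\Delta m=0$.

(b) Apply (A.3) to $bq^z$, and subtract $p^z$ times the relation for $b$. This gives

$$\Delta x^z\approx I(bf^z)+\big(B^z+\langle f^z\partial_ab\rangle\big)\Delta\alpha+\langle f^z\partial_mb\rangle\Delta m.$$

By (A.2) the two terms involving derivatives of $b$ are summable. Next, $\hat f^y=f^y+(\nabla q^y-\langle\nabla q^y\rangle)\cdot d+O(|d|^2)$. Thus $\langle bf^z\hat f^y\rangle\approx w^{zy}$, again by (A.2), and $I(bf^z)\approx w^{zy_t}/p^{y_t}$.

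(c) In the same way, with $p$ held fixed inside the derivatives,

$$\Delta w^{zy}\approx I(bf^zf^y)+\langle\partial_a(bf^zf^y)\rangle\Delta\alpha+\langle f^zf^y\partial_mb\rangle\Delta m-x^y\Delta p^z-x^z\Delta p^y.$$

In every term after the first, each summand of the coefficient retains a factor $f$, so these terms are summable by (A.2). The first term is $O(\mathbb E_tD_t^3+|d|^3)$, which is summable by Lemma 4.3.

At $(\omega^\circ,m^\circ)$ every $f^y$ vanishes almost surely. The same differentiations therefore give the final assertion of the lemma.

(d) Let $\psi(\theta,y,a)=\nabla\ln q_\theta(y|a)$. For $t<\tau$ the action $a_t$ is interior. Vary it while holding later actions fixed as functions of the outcomes and signals. The first order condition is

$$0=\nabla u(\omega_t,a_t,m_t)+\sum_{j\ge1}\delta^j\,\mathbb E_t\big[\psi(\theta,y_t,a_t)\,u(\theta,a_{t+j},m_{t+j})\big].$$

The first term is $-Hd+O(|d|^2)$. In the sum we may subtract $u(\theta,\alpha_t,m_{t+j})$ from the payoff. Indeed, its expectation given $(\mathcal F_t,\theta,y_t)$ is $u(\theta,\alpha_t,m_t)$, and $\psi$ has mean zero given $(\mathcal F_t,\theta)$.

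Let $h_j=a_{t+j}-\alpha_t$. Then

$$u(\theta,a_{t+j},m_{t+j})-u(\theta,\alpha_t,m_{t+j})=b(\theta,\alpha_t,m_t)\cdot h_j+O(|h_j|^2+|m_{t+j}-m_t|^2),$$

$$|h_j|\le|d_{t+j}|+\sum_{i<j}\big(|\Delta\alpha_{t+i}|+C\,\mathbf 1\{\tau=t+i+1\}\big).$$

By (2.1) the remainders contribute a summable error, as does replacing $a_t$ with $\alpha_t$ in $\psi$. Writing $g^y=\psi(\cdot,y,\cdot)\,b^\top$, which is smooth, we obtain

$$Hd\approx\sum_{j\ge1}\delta^j\,\mathbb E_t\big[g^{y_t}(\theta,\alpha_t,m_t)\,h_j\big].$$

Since $h_j$ and $y_t$ are $\mathcal F_{t+j}$-measurable, $g^{y_t}$ may be replaced by its integral under $\omega_{t+j}$. By Lemma 4.2 and (2.1), at a summable cost it may then be replaced by its integral under $\omega_{t+1}$, which is

$$\frac{(B^{y_t})^\top+O(|d|)}{q(y_t|\omega_t,a_t)}.$$

Thus $Hd\approx\sum_y(B^y)^\top\sum_{j\ge1}\delta^j\mathbb E^yh_j$. Because $\sum_yB^y=0$ we may subtract $d_t$ from $h_j$. Finally, $a_{t+j}=\alpha_{t+j}+d_{t+j}$ unless $\tau\le t+j$, and this exception contributes a summable error. □

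### A3 The Proof

Let $r^y=r(\alpha,y,m)$, and form the reward weighted sums

$$S=\sum_yr^yB^y,\qquad\bar x=\sum_yr^yx^y,\qquad\bar w^y=\sum_zr^zw^{zy}.$$

Write $Bv=(B^zv)_{z\in Y}$ and $w^{\cdot y}=(w^{zy})_{z\in Y}$. Let $\zeta=(H,(p^y),(r^y),(B^y))$ be the list of coefficients, and let $\zeta^\circ$ be its value at $(\omega^\circ,m^\circ)$.

The process $X$ will be a corrected version of $\bar x$. The difficulty is that $S$ may be singular at $\zeta^\circ$, because the marginal payoff may have been learned in some directions and not in others. The next lemma supplies a projection $\Pi$ that discards the learned directions. It also supplies maps $K$ and $L$ that predict the experimentation induced by those directions and by $w$.

**Lemma A3.** *There are constant matrices $R^y$, and linear maps $K,L,\Pi,P$ that are $C^\infty$ functions of $\zeta$ near $\zeta^\circ$, such that, with $G=(\mathrm{Id}+KB)H^{-1}$ and $Q^y=(B^y)^\top-R^y\Pi S$:*

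*(a) $\Pi$ is a projection commuting with $SG$, $\Pi P=P$, and $PSG=SGP=\Pi$;*

*(b) for all $x\in(\mathbb R^n)^Y$ and $w\in(\mathbb R^n)^{Y\times Y}$, the vector $\hat d=Kx+Lw$ satisfies*

$$H\hat d=\sum_y\frac\beta{p^y}\Big(Q^y\big[G(x^y+B^y\hat d)+Kw^{\cdot y}\big]-R^y\Pi\bar w^y\Big);\tag{A.5}$$

*(c) at $\zeta^\circ$ we have $K=0$, $\Pi S=S\ne0$, and $Q^y=0$ for all $y$.*

*Proof.* We have $\sum_yr^y\nabla q^y=b-\sum_yq^y\nabla r^y$. At the confounding state the last sum is almost surely constant and $\langle b\rangle=0$, so $S^\circ=\langle bb^\top\rangle\neq0$. If $S^\circ v=0$, then $b\cdot v=0$ almost surely, and hence $(B^{y\circ})^\top v=0$. We can therefore choose $R^y$ with $(B^{y\circ})^\top=R^yS^\circ$.

The matrix $S^\circ(H^\circ)^{-1}$ is similar to a symmetric positive semidefinite matrix with the rank of $S^\circ$. Fix a circle about $0\in\mathbb C$ whose radius is less than one and less than all its nonzero eigenvalues. For $(\zeta,K)$ near $(\zeta^\circ,0)$, let $\Pi$ be the spectral projection of $SG$ for the eigenvalues outside the circle, and let $P=(SG+\mathrm{Id}-\Pi)^{-1}\Pi$. These are $C^\infty$ functions of $(\zeta,K)$, they satisfy (a), and $\operatorname{rank}\Pi=\operatorname{rank}S^\circ$.

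Since $\Pi=SGP$, the range of $\Pi$ lies in the range of $S$. At $\zeta=\zeta^\circ$ the two ranges have the same dimension. Hence $\Pi S^\circ=S^\circ$ and $Q^y=0$ there *for every small $K$*.

After multiplying by $H^{-1}$ and equating coefficients of $x$ and $w$, (A.5) becomes a fixed point equation $(K,L)=\Psi(\zeta,K,L)$ with $\Psi$ of class $C^\infty$. By the previous paragraph, $\Psi(\zeta^\circ,K,L)$ has the form $(0,\Psi_2(K))$. This map has the fixed point $(0,\Psi_2(0))$, at which its derivative is nilpotent. The implicit function theorem gives $K$ and $L$. □

*Proof of Proposition 4.1.* Shrink $U$ so that the maps in Lemma A3 are statistics. Define

$$\hat d=Kx+Lw,\qquad\rho=d-\hat d,\qquad\ell=P\sum_yr^y\big(SKw^{\cdot y}+\bar w^y\big),$$

$$X=\Pi(\bar x+S\hat d)+\ell,\qquad N=\Pi(\bar x+Sd)+\ell=X+\Pi S\rho.$$

All these processes are square summable and vanish from date $\tau$ on. Since $X$ is a statistic, it is bounded and $\mathbb E_t\Delta X_t$ is summable. We verify (3.1) in three steps, using (A.4) throughout.

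*Step 1: the increments of $X$ control $N$.* Parts (a)–(c) of Lemma A2 give $\Delta\ell\approx0$, $\Delta\hat d\approx K\Delta x$, and

$$\Delta\bar x\approx S\Delta\alpha+\frac{\bar w^{y_t}}{p^{y_t}},\qquad\mathbb E^y\Delta(\alpha+\hat d)\approx\frac{G(x^y+B^yd)+Kw^{\cdot y}}{p^y}.\tag{A.6}$$

Thus $\Delta X\approx\Pi\big(S\Delta(\alpha+\hat d)+\bar w^{y_t}/p^{y_t}\big)$, and

$$\sum_yr^yp^y\,\mathbb E^y\Delta X\approx\Pi SG(\bar x+Sd)+\Pi\sum_yr^y\big(SKw^{\cdot y}+\bar w^y\big)=SGN.$$

Since $PSGN=\Pi N=N$, it follows that

$$|N_t|\le C\,\mathbb E_t|\Delta X_t|+e_t.\tag{A.7}$$

*Step 2: $N$ controls $\rho$.* The first relation in (A.6) gives

$$\mathcal D^yN\approx\Pi S\,\mathcal D^y(\alpha+d)+\beta\,\Pi\bar w^y/p^y.$$

Substituting $(B^y)^\top=Q^y+R^y\Pi S$ into Lemma A2(d), we obtain

$$Hd\approx\sum_yQ^y\mathcal D^y(\alpha+d)+\sum_yR^y\big(\mathcal D^yN-\beta\,\Pi\bar w^y/p^y\big).$$

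Now $\mathcal D^y(\alpha+d)\approx\beta\,\mathbb E^y\Delta(\alpha+\hat d)+\mathcal D^y\rho$. Insert the second relation in (A.6) and subtract (A.5). What remains is

$$H\rho\approx\sum_yQ^y\big(\beta GB^y\rho/p^y+\mathcal D^y\rho\big)+\sum_yR^y\mathcal D^yN.$$

Fix $\lambda\in(\delta,1)$ and let $\eta=(\lambda-\delta)/(2\lambda)$. Because the $Q^y$ vanish at the confounding state, we can shrink $U$ so that

$$|\rho_t|\le\sum_{j\ge0}\delta^j\,\mathbb E_t\big(\eta|\rho_{t+j}|+C|N_{t+j}|\big)+e_t.\tag{A.8}$$

Both (A.7) and (A.8) hold trivially for $t\ge\tau$.

For a process $V$ let $V^*_t=\sum_{j\ge0}\lambda^j\mathbb E_t|V_{t+j}|$. Apply this operation to (A.8). Using $\sum_{j\ge0}(\delta/\lambda)^j=1/(2\eta)$ and (2.1), we get $\rho^*\le\frac12\rho^*+CN^*+e$. As $\rho$ is bounded, $\rho^*\le CN^*+e$. Together with (A.7) this gives

$$|X_t|\le|N_t|+C|\rho_t|\le CN_t^*+e_t\le C\sum_{j\ge0}\lambda^j\,\mathbb E_t|\Delta X_{t+j}|+e_t.\tag{A.9}$$

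*Step 3: the side estimate moves $X$.* The statistic $X$ is linear in $(x,w)$, with coefficients that are statistics. By the last assertion of Lemma A2 and Lemma A3(c), at the confounding state

$$\partial_mX=\Pi SH^{-1}\Gamma=SH^{-1}\Gamma.$$

This is nonzero because $S\ne0$ and $\Gamma$ has rank $n$. Shrink $U$ so that some row of $\partial_mX$ is bounded away from zero. Then (4.1) gives $\sigma_t\le C\,\mathbb E_t|(\partial_mX)\Delta m_t|$ for $t<\tau$, where $C$ may depend on $t_0$.

By Lemma A1, $\Delta X\approx\xi+(\partial_mX)\Delta m$. The expectation of the right hand side given $\mathcal F_t$ and $y_t$ is $\xi_t$. Jensen's inequality and the triangle inequality therefore give

$$\mathbb E_t|(\partial_mX)\Delta m_t|\le2\,\mathbb E_t|\xi_t+(\partial_mX)\Delta m_t|.$$

Hence $\sigma_t\le C\,\mathbb E_t|\Delta X_t|+e_t$ on $\{t<\tau\}$. Adding this to (A.9) gives (3.1). □
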